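# The Risk of Matrix Stochastic Mirror Descent in Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Mirror Descent (SMD) with the Schatten-$p$ mirror converges to the interpolator of least Schatten-$p$ norm. We determine how well this interpolator predicts. Let an arbitrary $n\times n$ matrix with bounded entries be observed at random positions, in Gaussian noise of comparable size. For every $1+1/\log n\le p\le 5/4$ we give the risk as an explicit function of the singular values, up to logarithmic factors and an additive term equal to the minimax rate for rank one. No assumption on rank, incoherence or conditioning is needed. With $p=1+1/\log n$, unregularized SMD is nearly minimax for rank $r$ up to $n^{3/2}r^{1/2}$ samples, and nearly optimal among all interpolators beyond that point. Nuclear norm minimization, and every fixed $p$ in our range, can be worse by a power of $n$.

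**Index Terms.** Stochastic Mirror Descent, Implicit Bias, Benign Overfitting, Schatten Norms, Matrix Completion

## I. Introduction

When many models fit the training data exactly, the optimizer decides which one is returned. A theorem on implicit bias identifies that model. To choose between optimizers, one also needs to know its error on unseen data.

For a matrix parameter $W$, a mirror $\psi$ and batch losses $\mathcal L_t$, SMD iterates
$$\nabla\psi(W_t)=\nabla\psi(W_{t-1})-\eta\nabla\mathcal L_t(W_{t-1}).$$
Extending the vector theory of [2], [3], Akhtiamov, Ghane, Pooladzandi and Hassibi [1] showed that the limit is the interpolator closest to $W_0$ in Bregman divergence. They proposed the Schatten-$p$ mirror with $p$ slightly above $1$ for matrix completion, as a proxy for the nuclear norm. Their evidence on recovery is experimental, which leaves open how accurate the limit is and how $p$ should be chosen.

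Recovery by mirror descent from noiseless data was studied in [4] for entropic mirrors. With noise, explicitly penalized or thresholded estimators attain the minimax rate, exactly or up to logarithms [5]–[7]. That interpolation can itself act as a penalty is known from linear regression [8]. The closest result to ours is due to Donhauser et al. [9]. They give upper and lower bounds for the minimum $\ell_p$-norm interpolator of a $1$-sparse vector under Gaussian design, and find that $p>1$ beats $p=1$. Their upper bound grows exponentially in $1/(p-1)$. See [10], [11] for recent work on non-Euclidean interpolation in regression. For nuclear norm interpolation of Gaussian measurements, [12] bounds the error by the noise level and [13] proves consistency for very rectangular matrices. Polynomial overfitting rates in a related model are derived heuristically in [14]. To our knowledge, none of these works determines the risk of an interpolator under entrywise sampling.

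We do so for the Schatten-$p$ mirror and every bounded target matrix. The noise acts as a Schatten-$p$ penalty of explicit strength, and the cost of fitting it is only polynomial in $1/(p-1)$. This allows the choice $p=1+1/\log n$, for which the induced penalty has the right size automatically. In the presence of noise, a mirror of the kind proposed in [1] can therefore be polynomially better than the norm it was meant to approximate.

The proof rests on the fact that the dual variable $\nabla\psi(W_t)$ is supported on the observed entries. This controls every row of the solution, and takes the place of the usual incoherence assumptions and entrywise constraints.

## II. Notation and Problem Formulation

We write $\|\cdot\|_p$ for the Schatten norms, so $\|\cdot\|_1$ is the nuclear norm. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c,C$ denote positive absolute constants that may change from line to line.

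### A. The problem

**Definition 1 (Noisy Matrix Completion).** Let $M\in\mathbb R^{n\times n}$, $n\ge3$, have singular values $s_1,\dots,s_n$. Each position belongs to $\Omega$ independently with probability $\rho$. We observe $\Omega$ and
$$Y=P_\Omega(M+\sigma G),$$
where $P_\Omega$ zeroes the entries outside $\Omega$, and $G$ is an independent matrix of i.i.d. standard Gaussians. We put
$$d=\rho n,\qquad \varepsilon=\rho+1/d .$$
Thus $d$ is the expected number of observations in a row.

### B. Optimization Framework

For $1<p\le2$ let $q=p/(p-1)$ and $\psi(W)=\frac1p\|W\|_p^p$. The conjugate of $\psi$ is $\psi^*(Z)=\frac1q\|Z\|_q^q$.

**Definition 2 (Schatten-$p$ SMD).** Let $\Omega_t\subseteq\Omega$ be independent uniform batches of a fixed size. Starting from $Z_0=W_0=0$, set
$$Z_t=Z_{t-1}-\eta P_{\Omega_t}(W_{t-1}-Y),\qquad W_t=\nabla\psi^*(Z_t).$$

**Definition 3 (Interpolator and Risk).**
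$$\widehat W_p=\arg\min\{\|W\|_p: P_\Omega W=Y\},\qquad \mathcal R_p=n^{-2}\,\mathbb E\|\widehat W_p-M\|_F^2 .$$

For small step sizes $W_t\to\widehat W_p$ (Lemma 1), so $\mathcal R_p$ is the risk of SMD trained to convergence.

**Definition 4 (Shrinkage Bias).**
$$\lambda=\frac{(\sigma\sqrt d)^{2-p}}{\rho},\qquad \mathcal B_p=\frac1{n^2}\sum_{k=1}^n\min\{s_k,\ \lambda s_k^{p-1}\}^2 .$$

Within a factor of $4$, $\mathcal B_p$ is the mean squared distance from $M$ to the minimizer of $\frac12\|W-M\|_F^2+\lambda\psi(W)$.

### C. Mathematical Preliminaries

Except in Lemmas 1 and 3, the proofs replace each $n\times n$ matrix $A$ by its symmetric dilation $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, denoted by the same letter. This doubles squared Frobenius norms. The $2n$ indices form two sides, and $P_\Omega$ keeps both copies of each observed position.

Scalar functions act on symmetric matrices through their eigenvalues. Odd functions of dilations are dilations, and even ones are block diagonal. Write $x^{\langle\gamma\rangle}=\operatorname{sgn}(x)|x|^\gamma$. Then $W=\nabla\psi^*(Z)$ becomes
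$$W=f(Z),\qquad f(x)=x^{\langle q-1\rangle}.$$

For $\gamma\ge1$ and $m=\max(|x|,|y|)$,
$$\tfrac12m^{\gamma-1}|x-y|\le|x^{\langle\gamma\rangle}-y^{\langle\gamma\rangle}|\le\gamma m^{\gamma-1}|x-y|.\tag{1}$$
If symmetric matrices $A,B$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then
$$u_i^T\big(\varphi(A)-\varphi(B)\big)v_j=\big(\varphi(x_i)-\varphi(y_j)\big)\langle u_i,v_j\rangle.\tag{2}$$
This transfers scalar inequalities to Frobenius norms and inner products. For example, $\|\varphi(A)-\varphi(B)\|_F\le\mathrm{Lip}(\varphi)\|A-B\|_F$.

We use four published results.

- **F1** [15, Thm. 1.1]. Let $X$ be an $m\times m$ symmetric matrix with independent standard Gaussian entries on the edges of a graph of maximum degree $D$, and zeros elsewhere. For $0<\epsilon\le1/2$, $\mathbb E\|X\|\le2(1+\epsilon)\sqrt D+C\sqrt{\epsilon^{-1}\log m}$.
- **F2** [16, Thm. 2]. Let $\phi$ be a function of independent variables, let $\phi_e$ be its value after resampling variable $e$, and let $V=\sum_e\mathbb E'|\phi_e-\phi|^2$, where $\mathbb E'$ averages over the new copy. For $u\ge2$, $\|\phi-\mathbb E\phi\|_{L^u}\le C\sqrt u\,\|\sqrt V\|_{L^u}$.
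- **F3** [17, Thm. 1.1]. Let $A$ be a fixed symmetric $n\times n$ matrix, and let $S$ contain each index independently with probability $\rho$. For $u\ge2\log n$, $(\mathbb E\|A_{SS}\|^u)^{1/u}\le C(u\|A\|_{\max}+\sqrt{\rho u}\,\|A\|)$.
- **F4** [18, Lemma 2.1.23]. Let $k$ be even and $m\ge1$. Up to relabeling, at most $2^kk^{6m}$ closed walks of length $k$ have $k/2+1-m$ vertices and use each of their edges at least twice.

## III. Main Results and Applications

**Assumptions 1.**

1. $\|M\|_{\max}\le a$.
2. $1<p\le5/4$, that is, $q\ge5$.
3. $d\ge(q\log n)^{C}$ for a sufficiently large absolute constant $C$.

**Theorem 1 (Risk of Matrix SMD).** Let Assumptions 1 hold, let $\sigma>0$, and put $L=(1+a/\sigma)\,q\log n$. Then
$$L^{-C}\Big(\mathcal B_p+\sigma^2\rho+\frac{\sigma^2}d\Big)\ \le\ \mathcal R_p+\frac{\sigma^2}d\ \le\ L^{C}\Big(\mathcal B_p+\sigma^2\rho+\frac{\sigma^2}d\Big).$$

**Theorem 2 (One Mirror for All Ranks and Noise Levels).** Let Assumptions 1 hold with $p=1+1/\log n$. For every $\sigma\ge0$, every $r\ge1$ and every $M$ of rank at most $r$,
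$$\mathcal R_p\le(\log n)^C(\sigma+a)^2\Big(\frac rd+\rho\Big).$$

**Theorem 3 (The Nuclear Norm Overfits More).** There are absolute constants $c,C>0$ with the following property. Suppose $\sigma>0$, $\operatorname{rank}M\le d$ and $\varepsilon\le(\log n)^{-C}$. With probability at least $1/2$, every minimum nuclear norm interpolator satisfies
$$n^{-2}\|\widehat W_1-M\|_F^2\ge\varepsilon^{-c}\,\sigma^2\rho .$$

**Remark 1.** Every interpolator has risk at least $\sigma^2\rho$, since it reproduces the noise on $\Omega$. If $d\ge\sqrt n$, then $1/d\le\rho$, and the terms $\sigma^2/d$ can be deleted from Theorem 1.

**Remark 2.** Let $\sigma\asymp a$ and $r\le d$. Over matrices of rank at most $r$ with entries bounded by $a$, every estimator has worst-case risk at least $c\sigma^2r/d$ [6]. (That proof is written for sampling with replacement. It uses the model only through the Kullback–Leibler divergence, which here is again $\rho\|M-M'\|_F^2/2\sigma^2$.) Up to logarithmic factors, Theorem 2 is therefore optimal among interpolators at every sampling rate it covers, and among all estimators when $d\le\sqrt{nr}$. The estimator uses none of $r$, $\sigma$, $a$ or $\rho$.

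**Example 1 (Sample Complexity of a Fixed Mirror).** Let $a\asymp\sigma$, and let $M$ have $r$ nonzero singular values, all of order $\sigma n/\sqrt r$. Then
$$\mathcal B_p\asymp\sigma^2\min\{1,(d_*/d)^p\},\qquad d_*=r\,(n/r)^{2/q}.$$
The bias starts to decay at about $nr(n/r)^{2/q}$ samples. For the value $p=1.05$ used in [1], the exponent $2/q$ is $2/21$.

**Example 2 (Three Choices of $p$).** Let $M$ be a rank-one matrix with entries $\pm1$, and take $\sigma=1$, $d=\sqrt n$. The minimax rate for bounded rank-one matrices is $n^{-1/2}$. Up to logarithmic factors, the theorems give the following.

| Choice of $p$ | Risk |
|---|---|
| $p=1$ | at least $n^{-1/2+c}$ |
| $p=1+1/\log n$ | $n^{-1/2}$ |
| fixed $p\in(1,5/4]$ | $n^{-1/2+3(p-1)/2}$ |

## IV. Proofs

Put $\ell=q\log n$. We write $A\lesssim B$ if $A\le\ell^CB$ for an absolute constant $C$.

### A. Convergence and a Row Bound

The pure Schatten-$p$ mirror is not globally strongly convex, as [1] assumes, so we include the standard convergence argument (compare [3]).

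**Lemma 1.** Fix the data with $Y\neq0$, and let $S=q\|Y\|_p$. If $0<\eta\le S^{p-2}/(3q)$, then $W_t\to\widehat W_p$ almost surely.

*Proof.* Let $D_t=\psi(\widehat W_p)+\psi^*(Z_t)-\langle Z_t,\widehat W_p\rangle\ge0$ and $H_t=P_{\Omega_t}(W_{t-1}-\widehat W_p)$. If $D_{t-1}\le D_0$, Hölder's inequality gives $\|W_{t-1}\|_p=\|Z_{t-1}\|_q^{q-1}\le S$, and hence $\|H_t\|_F\le2S$.

The segment from $Z_{t-1}$ to $Z_t$ then has operator norm at most $(1+1/q)S^{p-1}$. By (2), $\nabla\psi^*$ is $1/\eta$-Lipschitz on it, so $D_t\le D_{t-1}-\frac\eta2\|H_t\|_F^2$. By induction the iterates are bounded and $\sum_t\mathbb E\|P_\Omega W_t-Y\|_F^2<\infty$. Almost surely, every limit point $W$ interpolates and has $\nabla\psi(W)$ supported on $\Omega$. These are the optimality conditions characterizing $\widehat W_p$. ∎

**Lemma 2.** If $Z=P_\Omega Z$ and $W=f(Z)$, then $|W|=(W^2)^{1/2}$ satisfies $|W|_{ii}\le\|(P_\Omega W)e_i\|_2$ for every $i$.

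*Proof.* Let $w=(|Z|^q)_{ii}$. By the support of $Z$, Cauchy–Schwarz and Jensen's inequality,
$$w=(WZ)_{ii}\le\|(P_\Omega W)e_i\|_2\,(Z^2)_{ii}^{1/2}\le\|(P_\Omega W)e_i\|_2\,w^{1/q}.$$
Jensen's inequality also gives $|W|_{ii}=(|Z|^{q-1})_{ii}\le w^{1-1/q}$. ∎

### B. A Sampling Inequality

The next lemma localizes the max-norm bounds of [21]. We obtain covering numbers from mistake bounds as in [19], using the matrix multiplicative weights argument of [20], and then count level sets as in [22].

**Lemma 3.** Fix $\kappa>0$ and $F,F'\in\mathbb R^{n\times k}$ whose rows have squared norm at most $\kappa$. With probability at least $1-n^{-20}$, the following holds for all $X,X'\in\mathbb R^{n\times k}$ with the same row bound. The matrix $A=FX'^T+XF'^T+XX'^T$ satisfies
$$\rho\|A\|_F^2\le C\|P_\Omega A\|_F^2+C\kappa\big(\|X\|_F^2+\|X'\|_F^2+\kappa\big)\log^3n .$$

*Proof.* Rescale so that $\kappa=1$. Fix a dyadic $T\in[1,4n]$ and consider pairs with $\|X\|_F^2+\|X'\|_F^2\le T$. We claim that for $h\le1$ each of the three summands has a deterministic $h$-net in $\|\cdot\|_{\max}$ of log-cardinality at most $CTh^{-2}\log^2n$.

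For $FX'^T$, start from $\tilde X=0$. While some entry $(i,j)$ of $F(X'-\tilde X)^T$ exceeds $h$ in absolute value, add $\pm h$ times row $i$ of $F$ to row $j$ of $\tilde X$, with the sign of that entry. Each step lowers $\|X'-\tilde X\|_F^2$ by at least $h^2$. The output is determined by at most $T/h^2$ triples $(i,j,\pm)$. The term $XF'^T$ is treated in the same way.

For $XX'^T$, let $Q$ be the Gram matrix of the $2n$ rows of $X$ and $X'$. Then $Q_{ii}\le1$ and $\operatorname{Tr}Q\le T$. Start from $\tilde Q=I/(2n)$. The nonnegative quantity
$$\operatorname{Tr}(Q\log Q-Q\log\tilde Q-Q+\tilde Q)$$
is initially at most $T\log(4n^2)+1$. By the Golden–Thompson inequality, adding $H$ to $\log\tilde Q$ changes it by at most $\operatorname{Tr}\tilde Q(e^H-I)-\operatorname{Tr}QH$. We make two kinds of updates.

- If some $\tilde Q_{ii}>4$, take $H=-e_ie_i^T$. The change is at most $1-4(1-e^{-1})<-1$.
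- Otherwise, if $|Q_{ij}-\tilde Q_{ij}|>h$ for some $i\ne j$, take $H=\pm\frac h8(e_ie_j^T+e_je_i^T)$ with the sign of $Q_{ij}-\tilde Q_{ij}$. Since $e^H-I\preceq H+H^2$, the change is at most $-h^2/8$.

The process stops within $CTh^{-2}\log n$ steps, each chosen from at most $Cn^2$ options. This proves the claim.

Now fix a dyadic $t\in[1/n,2]$ and take $h=t/12$. Given $A$, let $\tilde A$ be its approximation within $t/4$, and let $S=\{e:|\tilde A_e|\ge3t/4\}$. Then
$$\{e:|A_e|\ge t\}\subseteq S\subseteq\{e:|A_e|\ge t/2\}.$$
For a fixed set $S$, Chernoff's bound gives $\rho|S|\le2|S\cap\Omega|+8x$ with probability at least $1-e^{-x}$. A union bound over the nets and over $(T,t)$ yields
$$\rho\,\#\{e:|A_e|\ge t\}\le2\,\#\{e\in\Omega:|A_e|\ge t/2\}+CTt^{-2}\log^2n .$$
Multiply by $t^2$ and sum over $t$, using the smallest admissible $T$. All entries of $A$ have modulus at most $3$, and those below $2/n$ contribute at most $4$ to $\|A\|_F^2$. The lemma follows. ∎

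### C. The Mirror Applied to Pure Noise

Define
$$\nu=\frac1{2\sqrt d\,(1+1/q)},\qquad N=\nu P_\Omega G .$$
The next lemma shows that $f(N)$ nearly interpolates a multiple of the noise. It also shows that $\psi^*$ is curved at $N$ in every direction supported on $\Omega$.

**Lemma 4.** Let $q\ge5$ and $\varepsilon\le\ell^{-C_0}$, with $C_0$ a sufficiently large absolute constant. There are a deterministic $\alpha\in[cq^{-3/2},3]$ and an event $\mathcal G$ of probability at least $1-n^{-20}$ such that:

1. On $\mathcal G$, $\|N\|\le1$ and every row has at most $2d$ observed positions.
2. On $\mathcal G$, $\|H|N|^{q/2-1}\|_F^2\ge cq^{-3/2}\|H\|_F^2$ for all $H=P_\Omega H$.
3. $\mathbb E\big[\mathbf 1_{\mathcal G}\|P_\Omega f(N)-\alpha N\|_F^2\big]\lesssim n\varepsilon$.

The implied constants do not change if $C_0$ is increased.

*Proof. Step 1: norm and moments.* By Bernstein's inequality, the largest number of observations in a row is at most $(\sqrt d+u)^2$ with probability at least $1-2ne^{-u^2}$. Condition on $\Omega$, apply F1 with $\epsilon=1/(4q)$, and use Gaussian concentration. This gives
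$$\|P_\Omega G\|\le2\sqrt d+\sqrt d/q+4u$$
with probability at least $1-3ne^{-u^2/2}$. Hence
$$\mathbb P(\|N\|>1+t)\le3n\exp\big(-cd(t+1/q)^2\big),\qquad t\ge0.\tag{3}$$
This proves part 1. It also gives $\mathbb E[\|N\|^k\mathbf 1_{\|N\|>1}]\le n^{-30}$ for $0\le k\le2q$.

Let $N^{(i)}$ be $N$ with row and column $i$ set to zero. For even $k\in[2,2q]$ and $j\ne i$, we claim
$$cq^{-3/2}\le\mathbb E\big((N^{(i)})^k\big)_{jj}\le\mathbb E(N^k)_{jj}\le Ck^{-3/2}.\tag{4}$$
Expand in closed walks, all of which have nonnegative expectation. The walks that traverse a tree with $k/2$ edges contribute between $\mathrm{Cat}_{k/2}((n-k-1)\rho\nu^2)^{k/2}$ and $\mathrm{Cat}_{k/2}2^{-k}$, where $\mathrm{Cat}$ denotes the Catalan numbers. Both bounds have order $k^{-3/2}$.

A contributing walk with $k/2+1-m$ vertices has at least $k/2-m$ distinct edges, so its expectation is at most $\nu^k\rho^{k/2-m}k^m$. By F4, such walks contribute at most $(k^7/d)^m$ in total. Summing over $m\ge1$ proves (4).

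*Step 2: concentration of entries.* Let $U(t)=e^{\mathrm itN}$. We show that for $2\le u\le40\log n$,
$$\|U_{jl}(t)-\mathbb EU_{jl}(t)\|_{L^u}\lesssim(1+t^2)/\sqrt d.\tag{5}$$
The argument also applies if prescribed entries of $N$ are set to zero.

Take $t\ge0$. Change the entry $e=\{b,c\}$ by $h$, let $\tilde U$ be the new exponential, and put $A=e_be_c^T+e_ce_b^T$. Two applications of Duhamel's formula give
$$\tilde U(t)-U(t)=\mathrm ih\int_0^tU(v)AU(t-v)\,dv-h^2\iint_{\substack{v,w\ge0\\v+w\le t}}U(v)A\tilde U(t-v-w)AU(w)\,dv\,dw.\tag{6}$$
Set $x_b^2=\int_0^t|U_{jb}(v)|^2dv$ and $y_b^2=\int_0^t|U_{bl}(v)|^2dv$. By unitarity $\sum_bx_b^2=\sum_by_b^2=t$. Cauchy–Schwarz gives
$$|\tilde U_{jl}(t)-U_{jl}(t)|\le|h|(x_by_c+x_cy_b)+h^2t^{3/2}(x_b+x_c).$$
When the entry is resampled, $\mathbb E'h^2=N_e^2+\rho\nu^2$ and $\mathbb E'h^4\le8N_e^4+24\rho\nu^4$. Since rows of $N$ have norm at most $\|N\|$, the quantity $V$ in F2 satisfies
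$$V\le C(t^2+t^4)\big(\|N\|_{\max}^2+1/d\big)\big(1+\|N\|^2\big).$$
Now F2, (3) and $\|N\|_{\max}\le\nu\|G\|_{\max}$ imply (5).

Choose an even smooth cutoff $0\le\zeta\le1$ that equals $1$ on $[-1,1]$, vanishes outside $[-1-1/q,1+1/q]$, and has $|\zeta^{(m)}|\le Cq^m$ for $m\le4$. Let $\varphi$ be $\zeta f$, or $\zeta(x)x^k$ with an integer $0\le k\le2q$. Since $q\ge5$, the function $\varphi$ and its first four weak derivatives have $L^2$ norms at most $Cq^4$. By Plancherel and Cauchy–Schwarz,
$$\varphi(x)=\int e^{\mathrm itx}\hat\varphi(t)\,dt,\qquad\int(1+|t|^3)|\hat\varphi(t)|\,dt\le Cq^4.\tag{7}$$

Combine (3), (5), (7) and Markov's inequality. With probability at least $1-n^{-25}$, every entry of $N^k$ and $(N^{(i)})^k$, for all $i$ and all $k\le2q$, differs from its mean by $\lesssim d^{-1/2}$. The off-diagonal means vanish, because conjugation by a diagonal sign matrix preserves the law.

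*Step 3: part 2.* Fix $i$ and write $N'=N^{(i)}$. Let $S$ be the set of observed positions in row $i$. It is a Bernoulli($\rho$) subset of the side opposite to $i$, independent of $N'$. By exchangeability, $m_k=\mathbb E(N'^k)_{jj}$ is the same for all $j$ on that side.

Condition on an $N'$ that has norm at most $1$ and satisfies the entrywise bounds of Step 2. Apply F3 to the corresponding block of $N'^k-m_kI$. After a union bound,
$$\|(N'^k)_{SS}-m_kI\|\le\xi\quad\text{for all $i$ and all $k\le2q$},\qquad\text{with }\xi\lesssim\sqrt\varepsilon.$$
Let $\mathcal G$ be the event on which this bound, part 1 and the conclusion of Step 2 all hold. Its probability is at least $1-n^{-20}$.

Let $k$ be the even integer in $[q-2,q)$, and let $v=Ne_i$, which is supported on $S$. Splitting walks at their first and last visits to $i$ gives
$$(N^k)_{SS}=(N'^k)_{SS}+\sum_{\substack{b,c\ge0\\b+c\le k-2}}(N^{k-2-b-c})_{ii}\,(N'^b)_{SS}\,vv^T\,(N'^c)_{SS}.$$
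Thus $(N^k)_{SS}$ is within $Cq^2\xi$ in operator norm of $m_kI+\gamma vv^T$, for some scalar $\gamma$.

The eigenvalues of the latter matrix are $m_k$ and, if $v\neq0$, its Rayleigh quotient at $v$. As $\|v\|_2\le1$, this quotient is at least $v^TN^kv-Cq^2\xi=(N^{k+2})_{ii}-Cq^2\xi$. By (4) and Step 2, for large $C_0$,
$$(|N|^{q-2})_{SS}\succeq(N^k)_{SS}\succeq cq^{-3/2}I.$$
Applying this to each row of $H$ proves part 2.

*Step 4: part 3.* Let $\varphi=\zeta f$. Fix a position $e=(j,l)$ with $j,l$ on opposite sides. Let $N^0$ be $N$ with both copies of this entry set to zero, and let $U^0(t)=e^{\mathrm itN^0}$. By (6) and (7),
$$\varphi(N)_e=\varphi(N^0)_e+\chi N_e+O(q^4N_e^2),$$
where
$$\chi=\mathrm i\int\hat\varphi(t)\int_0^t\big[U^0_{jj}(v)U^0_{ll}(t-v)+U^0_{jl}(v)U^0_{jl}(t-v)\big]\,dv\,dt .$$
Entries of $U^0$ have modulus at most $1$, so (5) and (7) give $\operatorname{Var}\chi\lesssim1/d$. Since $|\varphi|\le3$, exchangeability gives
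$$\mathbb E\varphi(N^0)_e^2=\mathbb E[\varphi(N)_e^2\mid e\notin\Omega]\le2\,\mathbb E\varphi(N)_e^2\le C/n.$$
The matrix $N^0$ is independent of $(\mathbf 1_{e\in\Omega},N_e)$. Therefore
$$\mathbb E\big[\mathbf 1_{e\in\Omega}(\varphi(N)_e-N_e\,\mathbb E\chi)^2\big]\lesssim\rho/n+\rho/d^2.$$

The number $\mathbb E\chi$ does not depend on $e$. Summing over positions gives $\mathbb E\|P_\Omega\varphi(N)-(\mathbb E\chi)N\|_F^2\lesssim n\varepsilon$. The left side can only decrease if $\mathbb E\chi$ is replaced by the least squares coefficient
$$\alpha=\mathbb E\langle\varphi(N),N\rangle/\mathbb E\|N\|_F^2 .$$
For the even $k\in[q,q+2)$ we have $x^k\mathbf 1_{|x|\le1}\le x\varphi(x)\le3x^2$. Also $\mathbb E\|N\|_F^2\le n/2$. Hence $cq^{-3/2}\le\alpha\le3$ by (3) and (4). Finally, $\varphi(N)=f(N)$ on $\mathcal G$. ∎

### D. Comparison with an Explicit Matrix

Fix $\tau\ge1$. Write $M=M_0+M_1$, where $M_0$ retains the eigenvalues $x$ of $M$ with $|x|^{2-p}\ge\tau$. Let $P$ project onto the range of $M_0$, and put
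$$\Theta=f^{-1}(M_0),\qquad B=P^\perp NP^\perp,\qquad\theta=\|\Theta\|_F,\qquad\mu=\|M_1\|_F.$$
By construction,
$$\tau^2\theta^2+\mu^2=2\sum_k\min\{s_k,\tau s_k^{p-1}\}^2.\tag{8}$$
The nonzero eigenvalues $y$ of $\Theta$ satisfy $|y|^{q-2}\ge\tau$. In particular, $\operatorname{rank}P\le\theta^2$.

We compare the SMD limit with
$$\bar Z=\Theta+B,\qquad\bar W=f(\bar Z)=M_0+f(B).$$
On $\mathcal G$ we have $\|B\|\le1$ and $\|N-B\|_F^2\le2\operatorname{rank}P$, so
$$\|N-B\|_F\le2\theta,\qquad\|N-\bar Z\|_F\le3\theta.\tag{9}$$

**Lemma 5.** Assume the hypotheses of Lemma 4. For a dilation $Z=P_\Omega Z$, put $W=f(Z)$ and
$$R=P_\Omega(M+f(N)-W),\qquad\delta=\|W-M\|_F,\qquad J=\langle Z-\bar Z,W-\bar W\rangle .$$
On $\mathcal G$, for all such $Z$,
$$\|Z-N\|_F^2\lesssim J+\theta^2,\tag{10}$$
$$J\lesssim\|R\|_F^2+\theta^2+\theta\delta+\min\big\{\|P_\Omega M_1\|_F^2,\ \|Z-N\|\,\|M_1\|_1\big\}.\tag{11}$$
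Let $\kappa\ge1$ be a deterministic bound on the diagonal of $|M_0|$. Outside a further event of probability $n^{-20}$, whenever the diagonal of $|W|$ is also at most $\kappa$,
$$\rho\delta^2\lesssim\|R\|_F^2+\|P_\Omega M_1\|_F^2+\rho(\mu^2+n)+\kappa(J+\theta^2+\kappa).\tag{12}$$
The implied constants do not depend on $\tau$ or $\kappa$.

*Proof.* Let $(x_i,u_i)$ be eigenpairs of $Z$. Let $(y_j,v_j)$ be eigenpairs of $\bar Z$, with each $v_j$ in the range of $P$ or of $P^\perp$. By (2) and (1),
$$\begin{aligned}J&=\sum_{i,j}\langle u_i,v_j\rangle^2(x_i-y_j)\big(f(x_i)-f(y_j)\big)\\&\ge\frac12\sum_{i,j}\langle u_i,v_j\rangle^2\max(|x_i|,|y_j|)^{q-2}(x_i-y_j)^2.\end{aligned}\tag{13}$$

*Proof of (10).* Let $\phi(x)=x^{\langle q/2\rangle}$ for $|x|\le1$ and $\phi(x)=x$ otherwise. Its derivative is at most $\frac q2\min(|x|,1)^{q/2-1}$. Thus $\phi$ is $q/2$-Lipschitz, and (13) gives $\|\phi(Z)-\phi(\bar Z)\|_F\le q\sqrt J$.

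For $|y|\le1$ and every $x$ we have $|\phi(x)-\phi(y)|\ge\frac12|y|^{q/2-1}|x-y|$. This follows from (1), after splitting the interval at $\pm1$ when $|x|>1$. Since $Z-N$ is supported on $\Omega$, part 2 of Lemma 4, (2) and (9) give
$$cq^{-3/4}\|Z-N\|_F\le\|(Z-N)|N|^{q/2-1}\|_F\le2\|\phi(Z)-\phi(N)\|_F\le2q\sqrt J+3q\theta .$$

*Proof of (11).* Let $\Delta=W-\bar W$. Then $P_\Omega\Delta=P_\Omega M_1+R'$, where $R'=P_\Omega(f(N)-f(B))-R$. By (9),
$$\|R'\|_F\le\|R\|_F+2q\theta.$$
The matrix $\Delta-(W-M)=M_1-f(B)$ is unchanged by $A\mapsto P^\perp AP^\perp$, while $N-\bar Z$ is annihilated by this projection. So the two are orthogonal, and
$$\begin{aligned}J&=\langle Z-N,P_\Omega\Delta\rangle+\langle N-\bar Z,W-M\rangle\\&\le\langle Z-N,M_1\rangle+\|Z-N\|_F\|R'\|_F+3\theta\delta .\end{aligned}$$
The first term is at most $\|Z-N\|_F\|P_\Omega M_1\|_F$, and also at most $\|Z-N\|\,\|M_1\|_1$. Insert (10) and absorb $J$ by the arithmetic–geometric mean inequality.

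*Proof of (12).* Let $g(x)=x^{\langle(q-1)/2\rangle}$, so that $f=g\,|g|$. Put
$$X=g(Z)-g(\bar Z),\qquad X'=|g|(Z)-|g|(\bar Z).$$
Use (1), (2), (13) and $m^{q-3}\le m^{q-2}+1$, followed by (9) and (10):
$$\|X'\|_F^2\le\|X\|_F^2\le q^2\big(J+\|Z-\bar Z\|_F^2\big)\lesssim J+\theta^2.$$
For any symmetric $A$, row $i$ of $g(A)$ or of $|g|(A)$ has squared norm $|f(A)|_{ii}$. Hence the rows of $X$, $X'$, $g(\Theta)$ and $|g|(\Theta)$ have squared norm at most $6\kappa$. Moreover,
$$\Delta=\big[g(\Theta)X'+X|g|(\Theta)+XX'\big]+\big[g(B)X'+X|g|(B)\big].$$
The second bracket has Frobenius norm at most $2\|X\|_F$. The matrix $\Theta$ is deterministic, so Lemma 3 applies to the upper right block of the first bracket. As $\Delta$ is a dilation, we obtain
$$\rho\|\Delta\|_F^2\lesssim\|P_\Omega\Delta\|_F^2+\kappa(J+\theta^2+\kappa).$$
Conclude with $\delta\le\|\Delta\|_F+\mu+\sqrt{2n}$ and the bound on $R'$. ∎

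### E. Upper Bounds in Theorems 1 and 2

From now on $W=\widehat W_p$ and $Z=f^{-1}(W)$. By optimality, $Z=P_\Omega Z$.

*Reductions.* We always have $\|W\|_F\le\|W\|_p\le\|Y\|_p\le\sqrt{2n}\|Y\|_F$. By Cauchy–Schwarz, an event of probability $Cn^{-20}$ contributes at most $C(\sigma+a)^2n^{-9}$ to the risk. We may ignore such events.

Outside such an event, all rows of $Y$ have norm at most $\kappa_0=C(\sigma+a)\sqrt d$, by Bernstein's inequality. Write $W=g(Z)|g|(Z)$ and apply Lemmas 2 and 3 with $F=F'=0$. This gives $\rho\|W\|_F^2\le Cn\kappa_0^2\log^3n$, and therefore
$$\mathcal R_p\le C(\sigma+a)^2\log^3n.$$
If $\rho\ge\frac12\ell^{-C_0}$, this proves both upper bounds. The lower bound of Theorem 1 then follows from $\mathcal R_p\ge\sigma^2\rho$ and $\mathcal B_p\le a^2$. By Assumption 3, we may therefore assume $\varepsilon\le\ell^{-C_0}$.

*Theorem 1.* The statement is invariant under a common rescaling of $M$, $a$ and $\sigma$. Rescale so that $\sigma=\alpha\nu$. Then
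$$Y=P_\Omega M+\alpha N,\qquad R=P_\Omega f(N)-\alpha N,\qquad cq^{-3/2}\le\sigma\sqrt d\le3/2.\tag{14}$$
Up to factors $\ell^C$, we now have $\lambda=1/\rho$ and $\sigma^2n^2\varepsilon=n\varepsilon/\rho$.

Put $K=1+a/\sigma$. Lemma 2 and $|M_0|\preceq M^2/\tau$ give, on $\mathcal G$,
$$|W|_{ii}\le a\sqrt{2d}+3\le3K,\qquad|M_0|_{ii}\le\frac{na^2}\tau\le\frac{3K^2}{\rho\tau}.\tag{15}$$
Take $\tau=1/\rho$ and $\kappa=3K^2$. Substitute (11) into (12) and solve the resulting quadratic inequality in $\delta$:
$$\delta^2\le L^C\Big(\frac{\|R\|_F^2+\|P_\Omega M_1\|_F^2+1}\rho+\mu^2+n+\tau^2\theta^2\Big).$$
We have $\mathbb E\|P_\Omega M_1\|_F^2=\rho\mu^2$ and $n\varepsilon/\rho=n+\rho^{-2}$. By part 3 of Lemma 4, the right side has expectation on $\mathcal G$ at most $L^C(n\varepsilon/\rho+\mu^2+\tau^2\theta^2)$. By (8), this is the upper bound of Theorem 1.

*Theorem 2.* We may assume $\sigma+a>0$. Let $\bar\sigma=\max(\sigma,a/n)$, rescale so that $\bar\sigma=\alpha\nu$, and put $K=1+a/\bar\sigma\le n+1$. The bounds (15) still hold. If $\sigma=\bar\sigma$, then $R$ is as in (14). Otherwise $K=n+1$ and $\|R\|_F^2\le Cn$ on $\mathcal G$. In both cases $\mathbb E[\mathbf 1_{\mathcal G}\|R\|_F^2]\lesssim Kn\varepsilon$.

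Take $\tau=K/\rho$ and $\kappa=3K$. On $\mathcal G$, each of $\|W\|$, $\|M\|$ and $\tau$ is at most $n^C$. Since $p-1=1/\log n$, it follows that $\|Z\|\le C$, $\|\Theta\|\le C$ and $\|M_1\|\le\tau^{1/(2-p)}\le C\tau$. Consequently
$$\theta^2\le Cr,\qquad\|M_1\|_1\le Cr\tau,\qquad\mu^2\le Cr\tau^2.$$
The second option in (11) gives $J\lesssim\|R\|_F^2+\sqrt r\,\delta+r\tau$. Then (12) gives
$$\delta^2\lesssim\frac{K\|R\|_F^2+\|P_\Omega M_1\|_F^2}\rho+n+r\tau^2 .$$
Take expectations and divide by $n^2$. Since $1/d\lesssim\bar\sigma^2$,
$$\mathcal R_p\lesssim\frac{K^2}d\Big(\varepsilon+\frac rd\Big)\lesssim(\sigma+a)^2\Big(\rho+\frac rd\Big).\qquad∎$$

### F. Lower Bound in Theorem 1

Keep the normalization (14), and let $1\le\tau\le1/\rho$. We have $\mathbb E\langle N,\Theta\rangle^2\le\theta^2/n$, and either $\theta=0$ or $\theta\ge1$. By Markov's inequality, with probability at least $1/2$ the event $\mathcal G$ holds together with
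$$\|R\|_F^2\lesssim n\varepsilon,\quad\|P_\Omega M_1\|_F^2\le10\rho\mu^2,\quad\|P_\Omega\Theta\|_F^2\le10\rho\theta^2,\quad|\langle N,\Theta\rangle|\le\theta^2/2.$$
We work on this event. By (11),
$$J\lesssim n\varepsilon+\theta^2+\theta\delta+\rho\mu^2.\tag{16}$$
We now bound both parts of (8) in terms of $J$.

*Large singular values.* By (13), $\|(Z-\bar Z)P\|_F^2\le2J/\tau$. Also
$$\theta^2=\langle\bar Z,\Theta\rangle=\langle N,\Theta\rangle+\langle Z-N,P_\Omega\Theta\rangle-\langle(Z-\bar Z)P,\Theta\rangle .$$
With (10) and $\rho\le1/\tau$, this gives
$$\theta^2\le C\rho\|Z-N\|_F^2+CJ/\tau\lesssim\rho\theta^2+J/\tau.$$
Since $\rho\le\ell^{-C_0}$, the term $\rho\theta^2$ can be absorbed, so
$$\tau^2\theta^2\lesssim\tau J.\tag{17}$$

*Small singular values.* Put $w_i=|f(x_i)|$ and $\beta_i=\|P^\perp u_i\|_2$. Suppose $w_i>2$. Then $|x_i|-1\ge|x_i|/(2q)$, and for $|y|\le1$,
$$(x_i-y)(f(x_i)-f(y))\ge(|x_i|-1)(w_i-1)\ge w_i^p/(4q).$$
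The first line of (13) therefore gives $\sum_{w_i>2}w_i^p\beta_i^2\le4qJ$.

Next, for every $i$,
$$w_i|u_i^TM_1u_i|\le\tfrac14\|M_1u_i\|_2^2+\tau w_i^p\beta_i^2 .$$
If $w_i^{2-p}\le\tau$, this follows from $|u_i^TM_1u_i|\le\beta_i\|M_1u_i\|_2$. Otherwise $\|M_1\|\le w_i$, hence $\|M_1\|\le\tau w_i^{p-1}$, and it follows from $|u_i^TM_1u_i|\le\|M_1\|\beta_i^2$.

The indices with $w_i\le2$ contribute at most $2\sqrt{2n}\,\mu$ to $\langle W,M_1\rangle$. Thus
$$\mu^2=\langle W,M_1\rangle-\langle W-M,M_1\rangle\le\tfrac14\mu^2+4q\tau J+(\delta+3\sqrt n)\mu,$$
which gives
$$\mu^2\lesssim\tau J+\delta^2+n.\tag{18}$$

*Combining the bounds.* By (16)–(18), there is an absolute constant $C_1$, independent of $\tau$ and of any further increase of $C_0$, such that
$$\tau^2\theta^2+\mu^2\le\tfrac14\ell^{C_1}\big(\tau\theta^2+\tau\rho\mu^2+\tau\theta\delta+\delta^2+n\varepsilon/\rho\big).$$
Take $C_0\ge2C_1$ and $\tau=\ell^{-C_1}/\rho\ge\ell^{C_1}$. The first two terms on the right then total at most a quarter of the left side. The third is handled by the arithmetic–geometric mean inequality. Hence
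$$\tau^2\theta^2+\mu^2\lesssim\delta^2+n\varepsilon/\rho$$
with probability at least $1/2$. Since $\lambda\lesssim\tau$, (8) and (14) give $\mathcal B_p\lesssim\mathcal R_p+\sigma^2\varepsilon$. Together with $\mathcal R_p\ge\sigma^2\rho$, this completes the proof of Theorem 1. ∎

### G. Proof of Theorem 3

We use Lemma 4 with an auxiliary exponent. Choose an even $k\in[\varepsilon^{-c},2\varepsilon^{-c}]$ and set $q=k^2$. Take $c$ small and then $C$ large. Then $k\ge\log n$ is large, $\ell\le k^3$, and $\varepsilon$ is smaller than any prescribed fixed power of $1/\ell$. So Lemma 4 applies. Normalize as in (14), with $R=P_\Omega f(N)-\alpha N$.

By Lemma 4, (4), and the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:
$$\|N\|\le1,\qquad\|N\|_F^2\ge n/4,\qquad\|R\|_F\le\alpha\sqrt n/q,$$
$$\operatorname{Tr}N^{q/2}\le C\alpha n,\qquad\|N^{k+1}\|_F^2\le Cnk^{-3/2}.$$

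Let $D=\widehat W_1-M$, so that $P_\Omega D=\alpha N$. Let $\Pi$ project onto the kernel of $M$. Then $\|M+\Pi D\Pi\|_1=\|M\|_1+\|\Pi D\Pi\|_1$, and $D-\Pi D\Pi$ has rank at most $4d$. The triangle inequality gives
$$\|M+D\|_1\ge\|M\|_1+\|D\|_1-4\sqrt d\,\|D\|_F.$$
The matrix $M+f(N)-R$ interpolates the data. By minimality of $\widehat W_1$,
$$\|D\|_1\le\operatorname{Tr}|N|^{q-1}+\|R\|_1+4\sqrt d\,\|D\|_F .$$
We also have $\langle D,N\rangle=\alpha\|N\|_F^2=\operatorname{Tr}|N|^q-\langle R,N\rangle$. On $[-1,1]$ we have $|x|^{q-1}-|x|^q\le\frac2q|x|^{q/2}$. Therefore
$$\|D\|_1-\langle D,N\rangle\le C\alpha n/q+4\sqrt d\,\|D\|_F.\tag{19}$$

The polynomial $h(x)=x+(x-x^{k+1})/k$ maps $[-1,1]$ into itself, so $\langle D,h(N)\rangle\le\|D\|_1$. Rearranging and using (19),
$$\langle D,N^{k+1}\rangle\ge\langle D,N\rangle-k\big(\|D\|_1-\langle D,N\rangle\big)\ge\alpha n/8-4k\sqrt d\,\|D\|_F .$$
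The left side is at most $C\sqrt n\,k^{-3/4}\|D\|_F$. Also $k\sqrt d\le k\sqrt{\varepsilon n}\le\sqrt n\,k^{-3/4}$. It follows that $\|D\|_F^2\ge c'k^{3/2}\alpha^2n$ for an absolute $c'>0$. Finally, $\alpha^2n\ge4\sigma^2\rho n^2$, and $c'k^{3/2}\ge k\ge\varepsilon^{-c}$ for large $k$. ∎

## V. Conclusion

In noisy matrix completion, Schatten-$p$ SMD trained to convergence has the bias of a Schatten-$p$ penalty of strength $(\sigma\sqrt d)^{2-p}/\rho$. Its remaining error is, up to logarithmic factors and the rank-one minimax rate, the error that every interpolator makes on the observed entries. This identifies $p=1+1/\log n$ as a nearly optimal mirror and separates it from the nuclear norm by a power of $n$.

The results have limits. The exponents of the logarithms are not optimized, so the theorems concern large $n$ and do not account for the noiseless $100\times100$ experiment in [1]. The two sides of Theorem 1 agree up to logarithms only when $a/\sigma$ and $q$ are at most polylogarithmic in $n$. We treated square matrices, Gaussian noise and $p\le5/4$. Matching bounds at very small noise, and the exact exponent in Theorem 3, are not settled here.
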